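# Sharp Restricted Isometry Conditions of Several Orders for Low-rank Matrix Recovery via $M_p$-Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Early guarantees for low-rank matrix recovery via $M_p$-minimization combine restricted isometry constants of two orders, whereas the sharp thresholds found later involve one order. We ask what several orders can guarantee together. For arbitrary weights $w_k\ge0$ on the orders $k\ge2r$, we find the sharp threshold on $\sum_k w_k(1-\delta_k^2)$ above which every matrix of rank at most $r$ is recovered for all $p\in(0,1]$. For example, $\delta_{2r}^2+\delta_{4r}^2<4/3$ suffices, and so does $\sum_{k\ge2r}(1-\delta_k^2)_+\ge2r$. Neither constant can be improved for any $r$. For orders $tr\ge 2r$ within a factor two of each other, we determine the whole region of sufficient bounds: the Cai–Zhang inequality $\delta_{tr}^2<1-1/t$ need only hold after $\delta_{tr}^2$ and $t$ are averaged over the orders. Several orders can certify an arbitrarily large rank when no single order $k\ge 2$ certifies rank one. The same results hold for sparse signals.

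**AMS Subject Classification:** 15A60, 90C26, 94A12

## 1 Introduction

In *low-rank matrix recovery* (LMR), a matrix $W\in\mathbb R^{m\times n}$ of rank at most $r$ is to be reconstructed from $b=\mathcal AW$, where $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^s$ is linear. A standard substitute for minimizing the rank is *$M_p$-minimization*, also called Schatten-$p$ minimization:

$$\min\ \|X\|_p^p:=\sum_i\sigma_i(X)^p\quad\text{s.t.}\quad \mathcal AX=b. \tag{1}$$

Here $0<p\le1$, and $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ are the singular values. The case $p=1$ is nuclear norm minimization. The counterpart for *sparse signal recovery* (SSR) is

$$\min\ \|x\|_p^p\quad\text{s.t.}\quad Ax=b. \tag{2}$$

We call $\mathcal A$ *$r$-exact* if, for every $p\in(0,1]$, every $W$ of rank at most $r$ is the unique minimizer of (1) with $b=\mathcal AW$.

Sufficient conditions are usually expressed through the *restricted isometry constants* (RICs) of Candès and Tao [5] and Recht, Fazel and Parrilo [13]. The RIC of order $k$ is the least $\delta_k$ such that

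$$\big|\,\|\mathcal AX\|^2-\|X\|_F^2\,\big|\le\delta_k\|X\|_F^2\qquad\text{whenever }\operatorname{rank}(X)\le k.$$

Many early conditions involve two orders. Examples are $\delta_{3r}+3\delta_{4r}<2$ in [4] and its $l_p$ version in [6]. For problem (1), Kong and Xiu [10] obtained the family

$$\sqrt2\,\delta_{\max\{r+\frac32k,\,2k\}}+\Big(\frac k{2r}\Big)^{\frac1p-\frac12}\delta_{2r+k}<\Big(\frac k{2r}\Big)^{\frac1p-\frac12}. \tag{3}$$

They made it independent of $p$ by letting the two orders coincide, which gives $\delta_{4r}<\sqrt2-1$.

For one order, the best $p$-independent bounds are now known. Cai and Zhang [3] proved that

$$\delta_{tr}<\sqrt{1-1/t}\qquad(t\ge4/3) \tag{4}$$

is sufficient and sharp for $p=1$. For $t=2$ this matches an example of Davies and Gribonval [7]. Zhang and Li [15] settled the range $t<4/3$. These bounds extend to all $p\in(0,1]$ by [8, 11, 14], and the same thresholds govern the rank-restricted matrix LASSO [17]. Sharp results are also available for $\delta_{2r}$ at a fixed $p<1$ [16], and for one RIC combined with a restricted orthogonality constant [2].

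This progress seems to make a second order unnecessary. The condition of [4] forces $\delta_{4r}<2/3$, and (3) with $p=1$ forces $\delta_{r+k}<\sqrt k/(\sqrt k+2\sqrt r)$. Both bounds lie inside the sharp one-order ranges. We are led to the following question, which we have not found in the literature.

*Which bounds on RICs of several orders guarantee $r$-exactness? Can they do so when none of them does alone?*

We answer the second question affirmatively, and we answer the first completely for orders that are at least $2r$ and within a factor two of each other. This includes every pair of orders in (3) with $k\ge2r/3$. The condition is that

$$\sum_kw_k\delta_k^2<1-\frac r{\sum_k kw_k} \tag{5}$$

for some probability vector $w$. For instance, $\delta_{2r}\le0.74$ and $\delta_{4r}\le0.88$ suffice together, although the separate thresholds are $0.707\ldots$ and $0.866\ldots$. For more widely spread orders, (5) is no longer sufficient, and our main theorem gives the sharp replacement for every choice of weights.

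Section 2 contains the results for LMR and their proofs. Section 3 treats SSR.

## 2 The main results

Write $x_+=\max\{x,0\}$. For a nonzero, finitely supported sequence of weights $w_k\ge0$, put

$$C(w):=\max_j\frac{\big(\sum_{k\le j}w_k\big)^2}{\sum_{k\le j}kw_k}, \tag{6}$$

where $j$ ranges over the indices for which the denominator is positive.

**Theorem 2.1** *Let $r\ge1$, and let $w$ be supported on the integers $k\ge2r$.*

*i) A linear transformation $\mathcal A$ is $r$-exact if*

$$\sum_kw_k(1-\delta_k^2)_+>r\,C(w). \tag{7}$$

*ii) Let $j$ attain the maximum in (6), and put $\bar k=\sum_{k\le j}kw_k\big/\sum_{k\le j}w_k$. There is an $\mathcal A$, not $r$-exact, for which the left side of (7) is at least $\big(1-\frac1{64r^2}\big)rC(w)$. If $2\bar k$ is an integer, the left side can be made equal to $rC(w)$.*

The proof uses five lemmas. The first is known [8, 9, 11, 14], and we recall the argument.

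**Lemma 2.2** *If $\mathcal A$ is not $r$-exact, then some $Z\ne0$ satisfies $\mathcal AZ=0$ and $\sum_{i>r}\sigma_i(Z)\le\sum_{i\le r}\sigma_i(Z)$.*

**Proof.** There are $p\in(0,1]$, a matrix $W$ of rank at most $r$, and $Z\ne0$ with $\mathcal AZ=0$ and $\|W+Z\|_p\le\|W\|_p$. Put $z_i=\sigma_i(Z)$. The concave Mirsky inequality [8, 14] states that, for all $X,Y\in\mathbb R^{m\times n}$ and $0<p\le1$,

$$\sum_i|\sigma_i(X)^p-\sigma_i(Y)^p|\le\|X-Y\|_p^p.$$

With $X=W$ and $Y=-Z$ it gives

$$\|W\|_p^p\ge\|W+Z\|_p^p\ge\|W\|_p^p-\sum_{i\le r}z_i^p+\sum_{i>r}z_i^p.$$

The claim is trivial if $z_r=0$. Otherwise

$$\sum_{i>r}z_i\le z_r^{1-p}\sum_{i>r}z_i^p\le z_r^{1-p}\sum_{i\le r}z_i^p\le\sum_{i\le r}z_i.\qquad\square$$

The next two lemmas share the following setting. Let $A\in\mathbb R^{s\times d}$, and suppose that every submatrix $A_S$ of $k$ columns satisfies $\|A_S^TA_S-I\|\le\delta_k$ in the spectral norm. Let $Az=0$ with $z_1\ge\cdots\ge z_d>0$. Given weights $v_1,\dots,v_{d-1}\ge0$, define for $0\le j\le d$

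$$E_j=\sum_{i\le j}z_i^2,\qquad T_j=\sum_{i>j}z_i,\qquad V_j=\sum_{k>j}v_k,\qquad \Phi_j=\sum_{k>j}(k-j)v_k=\sum_{i>j}V_{i-1}.$$

Inequality (9) below is a version of an estimate used by Andersson and Strömberg [1]. The idea of moving large entries from the tail of $z$ into its head appears in [3]. Here we choose one head for all the larger orders at once.

**Lemma 2.3** *Let $j\ge1$ satisfy $\Phi_j>0$ and $T_l\Phi_j\ge T_j\Phi_l$ for $j\le l\le d$. Then*

$$\sum_{k>j}v_k(1-\delta_k^2)\le\frac{V_j^2}{V_j+E_j\Phi_j/T_j^2}. \tag{8}$$

**Proof.** Put $x=(z_1,\dots,z_j,0,\dots,0)^T$, $y=A^TAx$ and $u=\|Ax\|^2/E_j$. Then $\langle y,x\rangle=uE_j$ and $\langle y,z\rangle=0$. Let $a_{j+1}\ge\cdots\ge a_d$ be the decreasing rearrangement of $|y_{j+1}|,\dots,|y_d|$.

For $j<k<d$, let $S$ consist of $1,\dots,j$ and the positions of $a_{j+1},\dots,a_k$. Since $x$ is supported in $S$, we have $\|(y-x)_S\|^2\le\delta_k^2E_j$. By the Cauchy–Schwarz inequality, the first $j$ coordinates contribute at least $\langle y-x,x\rangle^2/E_j=(1-u)^2E_j$. Hence

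$$\delta_k^2\ge(1-u)^2+\frac1{E_j}\sum_{j<i\le k}a_i^2. \tag{9}$$

Multiplying by $v_k$ and summing, we obtain

$$\sum_{k>j}v_k(1-\delta_k^2)\le V_j(2u-u^2)-\frac1{E_j}\sum_{i>j}V_{i-1}a_i^2. \tag{10}$$

Put $c=T_j/\Phi_j>0$. For $j\le l\le d$, the hypothesis gives

$$\sum_{j<i\le l}z_i=T_j-T_l\le c(\Phi_j-\Phi_l)=c\sum_{j<i\le l}V_{i-1}.$$

The rearrangement inequality, Abel summation and the Cauchy–Schwarz inequality now yield, in this order,

$$uE_j=-\sum_{i>j}y_iz_i\le\sum_{i>j}a_iz_i\le c\sum_{i>j}V_{i-1}a_i\le c\,\Phi_j^{1/2}\Big(\sum_{i>j}V_{i-1}a_i^2\Big)^{1/2}.$$

Thus the right side of (10) is at most $2V_ju-(V_j+E_j\Phi_j/T_j^2)u^2$. Maximizing over $u$ gives (8). $\square$

**Lemma 2.4** *Suppose that $\sum_{i>r}z_i\le\sum_{i\le r}z_i$, that $v_k=0$ for $k<2r$, and that*

$$V_j^2\le\sum_{k>j}v_k(1-\delta_k^2)\qquad\text{for every }j. \tag{11}$$

*Then $\sum_kkv_k\le r$.*

**Proof.** We may assume $v\ne0$, so that $\Phi_r>0$. Among the indices $j\ge r$ with $\Phi_j>0$, choose one minimizing $T_j/\Phi_j$. Lemma 2.3 applies to this $j$, and $V_j>0$. By (8) and (11),

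$$V_j+E_j\Phi_j/T_j^2\le1. \tag{12}$$

The hypothesis on $z$ gives $E_j\ge E_r\ge\frac1r\big(\sum_{i\le r}z_i\big)^2\ge T_r^2/r$. The choice of $j$ gives $T_r/T_j\ge\Phi_r/\Phi_j$. Therefore

$$\frac{E_j\Phi_j}{T_j^2}\ge\frac{\Phi_r^2}{r\Phi_j}\ge\frac{2\Phi_r-\Phi_j}r.$$

Since $v$ is supported on $k\ge2r$, we also have

$$\Phi_r-\Phi_j\ge\sum_{r<k\le j}(k-r)v_k\ge r(V_r-V_j).$$

Substituting both estimates in (12) gives $1\ge V_r+\Phi_r/r=\frac1r\sum_kkv_k$. $\square$

By convex duality, this conclusion becomes a bound on an area.

**Lemma 2.5** *Let $K$ be a nonempty finite set of positive integers, and let $\varepsilon_k>0$ for $k\in K$. Define*

$$\Gamma=\max\Big\{\sum_{k\in K}kv_k:\ v\in\mathbb R_+^K,\ \Big(\sum_{k\ge j}v_k\Big)^2\le\sum_{k\ge j}v_k\varepsilon_k\ \text{ for all }j\in K\Big\}.$$

*Then there is a convex, piecewise linear, compactly supported $e:[0,\infty)\to[0,\infty)$ with $e(k)\ge\varepsilon_k$ on $K$ and $\int_0^\infty e=2\Gamma$.*

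**Proof.** The program is convex and has a compact feasible set. A small positive constant vector is strictly feasible. Let $v$ be optimal, and put $U_j=\sum_{k\ge j}v_k$. The Karush–Kuhn–Tucker conditions provide multipliers $\lambda_j\ge0$, $j\in K$, such that

$$k\le\sum_{j\le k}\lambda_j(2U_j-\varepsilon_k)\qquad(k\in K). \tag{13}$$

Equality holds in (13) when $v_k>0$, and the $j$th constraint is active when $\lambda_j>0$. Multiplying (13) by $v_k$ and summing gives

$$\Gamma=\sum_j\lambda_j\Big(2U_j^2-\sum_{k\ge j}v_k\varepsilon_k\Big)=\sum_j\lambda_jU_j^2.$$

Let $f(y)=\sum_j\lambda_j(2U_j-y)_+$ for $y\ge0$. Then $\int_0^\infty f=2\Gamma$, and (13) shows that $f(\varepsilon_k)\ge k>0$. The function $f$ is convex and piecewise linear, and it decreases strictly up to its first zero $y_0$.

Let $e$ be the inverse of $f|_{[0,y_0]}$, extended by zero beyond $f(0)$. Then $e$ is convex, nonincreasing and piecewise linear, and it has the same integral as $f$. Finally, $e(k)\ge e(f(\varepsilon_k))=\varepsilon_k$. $\square$

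The last lemma supplies all our examples.

**Lemma 2.6** *Let $q\ge1$, $N\ge2q$ and $0<h\le1$. Let $g_{q+1}\ge\cdots\ge g_N>0$ satisfy $\sum_i g_i^2=1$. There is a linear transformation $\mathcal A$ on $\mathbb R^{N\times N}$ such that*

$$1-\delta_k^2=h(2-h)\sum_{i>k}g_i^2\qquad\text{for all }k\ge2q, \tag{14}$$

*and whose kernel contains*

$$Z=\operatorname{Diag}\Big(\mathbf 1_q,\ \sqrt{qh/(2-h)}\;g\Big).$$

*For $k\ge2q$, the function $\|\mathcal AX\|^2$ takes both values $1\pm\delta_k$ on diagonal matrices of rank at most $k$ and unit Frobenius norm.*

**Proof.** For $X\in\mathbb R^{N\times N}$, let $a$ and $c$ be the Frobenius norms of its first $q$ columns and its last $N-q$ columns. Put

$$L_1=\sum_{i\le q}X_{ii},\qquad L_2=\sum_{i>q}g_iX_{ii},$$

$$Q(X)=ha^2+(2-h)c^2-2\sqrt{h(2-h)/q}\;L_1L_2.$$

Since $|L_1|\le\sqrt q\,a$ and $|L_2|\le c$, the quadratic form $Q$ is positive semidefinite. Choose $\mathcal A$ with $\|\mathcal AX\|^2=Q(X)$. Substitution gives $Q(Z)=0$.

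Let $2q\le k\le N$ and $G=\sum_{q<i\le k}g_i^2$. Suppose $\operatorname{rank}(X)\le k$, and let $P$ be an orthogonal projector of rank $k$ with $PX=X$. The $i$th column $X_i$ satisfies $|X_{ii}|=|\langle Pe_i,X_i\rangle|\le\sqrt{P_{ii}}\,\|X_i\|$, where $e_i$ is the $i$th coordinate vector.

Put $\alpha=\sum_{i\le q}P_{ii}\le q$. The numbers $\frac{k-q}{k-\alpha}P_{ii}$, $i>q$, lie in $[0,1]$ and sum to $k-q$. As $g$ is nonincreasing, the Cauchy–Schwarz inequality gives

$$L_1^2\le\alpha a^2,\qquad L_2^2\le c^2\sum_{i>q}g_i^2P_{ii}\le\frac{k-\alpha}{k-q}\,Gc^2.$$

Because $\alpha\le q\le k/2$, we have $\alpha(k-\alpha)\le q(k-q)$. Hence $|L_1L_2|\le\sqrt{qG}\,ac$, and

$$\begin{aligned}\big|Q(X)-\|X\|_F^2\big|&\le(1-h)|c^2-a^2|+2\sqrt{h(2-h)G}\;ac\\&\le\sqrt{(1-h)^2+h(2-h)G}\;\|X\|_F^2.\end{aligned}$$

Now consider the plane spanned by $\operatorname{Diag}(\mathbf 1_q,0)$ and $\operatorname{Diag}(0,g_{q+1},\dots,g_k,0)$. Its elements have rank at most $k$. In the normalized basis, the form $Q-\|\cdot\|_F^2$ has matrix

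$$\begin{pmatrix}h-1&-\sqrt{h(2-h)G}\\-\sqrt{h(2-h)G}&1-h\end{pmatrix},$$

with eigenvalues $\pm\sqrt{(1-h)^2+h(2-h)G}$. This proves (14) and the last assertion for $k\le N$. For $k>N$, use $\delta_k=\delta_N=1$. $\square$

**Proof of Theorem 2.1.** Steps 1 and 2 prove part i), and Step 3 proves part ii).

*Step 1.* Suppose that $\mathcal A$ is not $r$-exact. We construct a convex, piecewise linear, compactly supported function $e\ge0$ with

$$1-\delta_k^2\le e(k)\quad(k\ge2r),\qquad\int_0^\infty e\le2r. \tag{15}$$

Take $Z$ from Lemma 2.2, with singular value decomposition $Z=\sum_{i=1}^dz_i\xi_i\zeta_i^T$ and $z_1\ge\cdots\ge z_d>0$. As in [12], let $A$ have the columns $\mathcal A(\xi_i\zeta_i^T)$. Then $Az=0$, and $\|A_S^TA_S-I\|\le\delta_k$ whenever $|S|=k$.

Let $K=\{k\ge2r:\delta_k<1\}$. Since $\mathcal AZ=0$, all elements of $K$ are smaller than $d$. If $K$ is empty, take $e=0$. Otherwise apply Lemma 2.5 with $\varepsilon_k=1-\delta_k^2$. Every feasible $v$, extended by zero outside $K$, satisfies (11). Lemma 2.4 gives $\Gamma\le r$, and (15) follows.

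*Step 2.* Write $e(t)=\sum_i\mu_i(x_i-t)_+$ with $\mu_i,x_i>0$. The area bound in (15) says that $\sum_i\mu_ix_i^2\le4r$.

For $x>0$, put $\alpha=\sum_{k\le x}w_k$ and $\beta=\sum_{k\le x}kw_k$. If $\beta>0$, then

$$\sum_kw_k(x-k)_+=\alpha x-\beta\le\frac{\alpha^2}{4\beta}x^2\le\frac{C(w)}4x^2.$$

If $\beta=0$, the left side vanishes and the final bound still holds. Consequently

$$\sum_kw_k(1-\delta_k^2)_+\le\sum_i\mu_i\sum_kw_k(x_i-k)_+\le\frac{C(w)}4\sum_i\mu_ix_i^2\le rC(w).$$

Thus (7) fails, which proves i).

*Step 3.* For $N\ge2r$, let $\mathcal A_{r,N}$ be given by Lemma 2.6 with $q=r$, $h=2r/N$ and $g_i=(N-r)^{-1/2}$. Then

$$1-\delta_k^2=\frac{4r(N-k)_+}{N^2}\qquad(k\ge2r), \tag{16}$$

and the kernel contains $Z=\operatorname{Diag}\big(\mathbf 1_r,\frac r{N-r}\mathbf 1_{N-r}\big)$. The matrices $W=\operatorname{Diag}(\mathbf 1_r,0)$ and $W-Z$ have the same measurements and the same nuclear norm. Hence $\mathcal A_{r,N}$ is not $r$-exact.

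Choose $N$ to be an integer nearest to $2\bar k$. Keeping only the terms $k\le j$, we obtain

$$\sum_kw_k(1-\delta_k^2)_+\ge\frac{4r(N-\bar k)}{N^2}\sum_{k\le j}w_k=rC(w)\Big(1-\frac{(N-2\bar k)^2}{N^2}\Big).$$

Since $N\ge4r$ and $|N-2\bar k|\le\frac12$, the first assertion of ii) follows. If $N=2\bar k$, part i) supplies the reverse inequality, so equality holds. $\square$

Particular weights give simple conditions.

**Corollary 2.7** *Each of the following implies that $\mathcal A$ is $r$-exact.*

*i) Inequality (5) holds for a probability vector $w$ supported in $[k_0,2k_0]$, where $k_0\ge2r$.*

*ii) $\delta_k^2+\delta_l^2<2-\dfrac{4r}{k+l}$ for some integers $2r\le k\le l\le3k$.*

*iii) $\sum_{k\ge2r}(1-\delta_k^2)_+\ge2r$.*

*For every $r$, the constants in ii) and iii) are best possible. Statement i) fails for every pair of orders $k\ge2r$, $l>2k$.*

**Proof.** i) Consider an initial segment of $w$, with $\alpha=\sum_{k\le j}w_k>0$ and $\beta=\sum_{k\le j}kw_k\ge\alpha k_0$. Then

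$$\sum_kkw_k\le\beta+2k_0(1-\alpha)\le\beta\,\frac{2-\alpha}\alpha\le\frac\beta{\alpha^2}.$$

Hence $C(w)=1/\sum_kkw_k$, and (5) implies (7).

ii) Put unit weights at $k$ and $l$, adding them if $k=l$. Since $l\le3k$, we have $C(w)=4/(k+l)$. By (16), $\mathcal A_{r,k+l}$ gives equality in ii).

iii) For $u$ consecutive unit weights starting at $2r$, the quotient in (6) is $u/(2r+\frac{u-1}2)<2$. The sequence $\delta_k$ is eventually constant, so some finite partial sum in iii) is at least $2r$. Thus (7) holds. For $\mathcal A_{r,N}$ the sum equals $2r(N-2r)(N-2r+1)/N^2$, which tends to $2r$ as $N\to\infty$.

Finally, let $l>2k$. The map $\mathcal A_{r,2k}$ has $\delta_k^2=1-r/k$ and $\delta_l=1$. With weights $1-\theta$ and $\theta$, inequality (5) becomes $(1-\theta)(k+\theta(l-k))>k$. This holds for small $\theta>0$, although the map is not $r$-exact. $\square$

In particular, each of

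$$\delta_{2r}^2+\delta_{4r}^2<\frac43,\qquad\delta_{3r}^2+\delta_{4r}^2<\frac{10}7,\qquad\delta_{5r}^2+\delta_{6r}^2<\frac{18}{11}$$

is sufficient and sharp. The last two concern pairs of orders used in [4] and [10]. We next show that, within a factor two, averaging produces all sufficient bounds.

**Theorem 2.8** *Let $2\le t_1<\cdots<t_l\le2t_1$ and $\eta_1,\dots,\eta_l\in(0,1]$. The following are equivalent.*

*a) For all $r$ and in all dimensions, every $\mathcal A$ with $\delta_{\lceil t_ir\rceil}<\eta_i$ for $i=1,\dots,l$ is $r$-exact.*

*b) Some probability vector $\theta$ satisfies $\sum_i\theta_i\eta_i^2\le1-1/\sum_i\theta_it_i$.*

*c) Either $\eta_i^2\le1-1/t_i$ for some $i$, or the numbers $\rho_i=\sqrt{1-t_i(1-\eta_i^2)}$ satisfy*

$$\frac{1+\rho_j}{t_j}\le\frac{1-\rho_i}{t_i}\qquad\text{for some }i<j.$$

*When these conditions fail, a) has a counterexample in which some $W$ of rank $r$ is not a minimizer of (1) for any $p\le 1$ sufficiently close to $1$.*

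**Proof.** Put $F_i(h)=2h-t_ih^2-(1-\eta_i^2)$ and $I_i=\{h:F_i(h)>0\}$. The set $I_i$ is empty if $\eta_i^2\le1-1/t_i$. Otherwise it is the open interval with endpoints $(1\pm\rho_i)/t_i$, and it lies in $(0,1)$. The centres $1/t_i$ decrease with $i$, so c) says exactly that $\bigcap_iI_i=\emptyset$.

The functions $F_i$ are concave, and the minimax theorem gives

$$\max_{0\le h\le1}\min_iF_i(h)=\min_\theta\max_{0\le h\le1}\sum_i\theta_iF_i(h)=\min_\theta\Big(\frac1{\sum_i\theta_it_i}-1+\sum_i\theta_i\eta_i^2\Big).$$

Thus b) is also equivalent to $\bigcap_iI_i=\emptyset$.

Assume b), and put $k_i=\lceil t_ir\rceil$. Then $2r\le k_1\le k_i\le2k_1$. If $\delta_{k_i}<\eta_i$ for all $i$, then

$$\sum_i\theta_i\delta_{k_i}^2<1-\frac1{\sum_i\theta_it_i}\le1-\frac r{\sum_i\theta_ik_i}.$$

Corollary 2.7 i) gives a).

If b) fails, choose a rational $h_0\in\bigcap_iI_i$, and take integers $r,N$ with $2r/N=h_0$. By (16), the map $\mathcal A_{r,N}$ satisfies

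$$1-\delta_{k_i}^2\ge2h_0-\frac{k_i}rh_0^2>1-\eta_i^2\qquad(i=1,\dots,l)$$

once $r$ is large. Hence a) fails.

Now keep $r$, $N$ and $g$ fixed, and decrease $h$ slightly in Lemma 2.6. The inequalities $\delta_{k_i}<\eta_i$ persist by (14). For $W=\operatorname{Diag}(\mathbf 1_r,0)$ we then have $\|W-Z\|_1<\|W\|_1$. By continuity, $\|W-Z\|_p<\|W\|_p$ for all $p$ close to $1$. $\square$

With widely spread orders, the gain in the certified rank is unbounded.

**Theorem 2.9** *For every $r$ there is an $\mathcal A$ with nontrivial kernel that satisfies Corollary 2.7 iii), while every scalar multiple of $\mathcal A$ has $\delta_k\ge\sqrt{1-1/k}$ for all $k\ge2$.*

The value $\sqrt{1-1/k}$ is the RIC of order $k$ of $\mathcal A_{1,2k}$, which is not $1$-exact. So no bound on one of these constants can certify even rank one for $\mathcal A$.

**Proof.** Choose $L$ with $\sum_{k=2r}^L1/k\ge2r$. Define

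$$\varepsilon_1=\tfrac34,\qquad\varepsilon_k=\frac1k\quad(2\le k\le L),\qquad\varepsilon_k=\frac{(2L-k)_+}{L^2}\quad(k\ge L).$$

The differences $\varepsilon_{i-1}-\varepsilon_i$, $2\le i\le2L$, are positive and nonincreasing, and they sum to $\frac34$. Apply Lemma 2.6 with $q=1$, $N=2L$, $h=\frac12$ and $g_i^2=\frac43(\varepsilon_{i-1}-\varepsilon_i)$.

Then $1-\delta_k^2=\varepsilon_k\le1/k$ for all $k\ge2$, and Corollary 2.7 iii) holds by the choice of $L$. Both values $1\pm\delta_k$ are attained, so rescaling cannot decrease $\delta_k$. $\square$

Our sharpness statements concern conditions independent of $p$. For a fixed $p<1$ the conditions remain sufficient, but we do not claim that they are optimal. We have not treated orders below $2r$. For orders spread by more than a factor two, Theorem 2.1 gives the sharp linear inequalities in the squared RICs, and the full nonlinear region remains open.

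## 3 Sharp bounds for SSR

For $A\in\mathbb R^{s\times m}$, define $\delta_k$ using vectors with at most $k$ nonzero entries. Call $A$ $r$-exact if (2) uniquely recovers every $r$-sparse vector for every $p\in(0,1]$.

**Theorem 3.1** *Theorems 2.1, 2.8 and 2.9 and Corollary 2.7 hold for SSR with the same constants, with sparsity in place of rank.*

**Proof.** Suppose $A$ is not $r$-exact. The scalar inequality $|x+y|^p\le|x|^p+|y|^p$ yields a nonzero null vector whose ordered magnitudes satisfy $\sum_{i>r}z_i^p\le\sum_{i\le r}z_i^p$. As in Lemma 2.2, it follows that $\sum_{i>r}z_i\le\sum_{i\le r}z_i$.

Delete the columns outside its support, and reorder and change the signs of the others so that $Az=0$. These operations do not increase any RIC. Steps 1 and 2 of the proof of Theorem 2.1 now apply.

For the examples, take $Ax=\mathcal A\operatorname{Diag}(x)$ with $\mathcal A$ from Lemma 2.6. Its RICs of orders $k\ge2q$ are attained on diagonal matrices, and $W$ and $Z$ are diagonal. Hence these constants and the failures of recovery carry over. $\square$

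The vector form of $\mathcal A_{r,N}$ has the Gram matrix

$$A^TA=\frac2N\begin{pmatrix}rI_r&-J\\-J^T&(N-r)I_{N-r}\end{pmatrix},$$

where $J$ is the $r\times(N-r)$ matrix of ones. By (16), its points $(k,\delta_k^2)$, $2r\le k\le N$, lie on the tangent to the Cai–Zhang curve $\delta^2=1-r/k$ at $k=N/2$. Theorem 2.8 says that, within a factor two, these tangent lines are the only obstructions to recovery.
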